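\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\En}{\mathbb{E}}
\newcommand{\emp}{\widehat{\mathbb{E}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hg}{\widehat{g}}
\newcommand{\be}{\mathbf{e}}

\title{Square Loss under a Size Budget:\\ Three Rates and a Threshold at Twice the Model Size}
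\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study misspecified regression with square loss when the estimator competes with a class $\F$ but must lie in a prescribed larger class $\G$. The Star estimator attains fast rates by mixing two elements of $\F$, so it answers a model with $k$ terms by one with $2k$ terms. We show that this doubling is exactly what the fast rate requires, and we determine what can be done with less. For convex combinations from a large dictionary, we find the minimax excess loss up to absolute constants, as a function of the sample size $n$, the dictionary size, $k$, and the number $m$ of terms allowed. It is of order $n^{-1/2}$ for $m=k$, of order $n^{-2/3}$ for every $k<m<2k$, and of order $n^{-1}$ for $m\ge 2k$. The same three exponents govern two-layer ReLU networks, and no other exponent occurs under any pair of constraints on the support. The upper bounds follow from one offset Rademacher inequality for general pairs $(\F,\G)$. The matching lower bound is built from expander codes.
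\end{abstract}

\section{Introduction}

How large must a fitted model be in order to predict as well as the best model of a given size? For square loss, with no assumption on the regression function, two answers are known. If the estimator must belong to the non-convex class $\F$ with which it competes, its excess loss is in general no smaller than $n^{-1/2}$ \citep{LBW98,JRT08}. If it may be any point on a segment between two elements of $\F$, the obstruction disappears. Audibert \cite{Aud07} proved this for finite classes with his two-step Star estimator. Liang, Rakhlin and Sridharan \cite{LRS15} proved it for general classes, by a geometric inequality that bounds the excess loss of that estimator by an offset Rademacher complexity. Later work has treated heavy tails, other losses and exponential deviations \citep{Men17,Vij21,KRV22}, still with mixtures of arbitrary pairs available.

Many non-convex models consist of combinations of $k$ simple terms, such as variables, neurons or rank-one matrices. A mixture of two such functions has $2k$ terms, so the fast rate has been bought by doubling the model. When $k=1$ there is no smaller enlargement, and two terms are known to be necessary and sufficient \citep{GL11}. When $k\ge2$ there is a range of budgets $k<m<2k$, for which we know of no result on the minimax rate. The optimal rates of sparse aggregation \citep{Tsy03,Lou07,RT11,RST17} place no limit on the size of the output. Greedy methods \citep{Jon92,Bar93,LBW96} limit the size, but their guarantees contain a term of order $1/m$ that does not vanish as $n$ grows. Non-exact oracle inequalities \citep{LM12} have a similar term. The lower bound of \cite{LRS15} does concern estimators confined to a larger class $\G$, but it is a difference of offset complexities and does not exceed the fast rate in these models.

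It turns out that a third rate lies between the two known ones. Here is the intuition. Suppose that two $k$-term functions with disjoint supports have nearly the same loss and are at distance $\Delta$. Choosing between them from $n$ observations costs about $\Delta/\sqrt n$. Their midpoint gains $\Delta^2/4$, which leaves a worst case of order $1/n$. With fewer than $2k$ terms, one can only move from the first function towards some of the terms of the second. In such a direction the loss has slope of order $\Delta^2$ and curvature of order one, so the gain is of order $\Delta^4$, and
$$
\sup_{\Delta>0}\left\{\frac{\Delta}{\sqrt n}-\Delta^4\right\}\asymp n^{-2/3}.
$$

Our main result, Theorem~\ref{thm:main}, gives the whole trade-off. Consider estimators that use at most $m$ of $M$ bounded functions and compete with the best convex combination of $k$ of them. With $\Lambda=\log(eM/k)$, the minimax excess loss is of order
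\begin{align}
\label{eq:psi}
\psi=\frac{k\Lambda}{n}+\Big(2-\frac mk\Big)_+\min\left\{\sqrt{\frac{\Lambda}{n}},\ \frac{1}{(m-k)^{1/3}}\Big(\frac{k\Lambda}{n}\Big)^{2/3}\right\}.
\end{align}
The constants are absolute. The upper bound always holds, and the lower bound holds when $n\ge k^2\Lambda$ and $M$ exceeds a fixed polynomial in $k$. The first term is the known rate without a budget \citep{RST17}, and the second is the price of the budget. One spare term already changes the exponent from $1/2$ to $2/3$. The exponent then stays at $2/3$ up to and including $m=2k-1$.

The upper bound comes from an inequality for general pairs $\F\subseteq\G$ (Theorem~\ref{thm:general}). It adds to the offset Rademacher complexity a term that measures how badly $\G$ fails to contain the segments of $\F$. We then classify all pairs of constraints on the support, such as group, tree or matroid sparsity. The exponent is always $1/2$, $2/3$ or $1$, and two combinatorial conditions decide which (Theorem~\ref{thm:tri}). For these models this extends the dichotomy of Lee, Bartlett and Williamson \cite{LBW98}, which is the case $\G=\F$. Finally, we obtain the same three exponents, with the same threshold at width $2k$, for ReLU networks (Theorem~\ref{thm:relu}). We work throughout with bounded functions and responses, and we do not address computation.

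\section{Problem Description and the Estimator}

Let $\F\subseteq\G$ be classes of functions from $\X$ to $[-1,1]$, and let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be drawn independently from an unknown distribution $P$ on $\X\times[-1,1]$. Write $\emp$ for the sample average, and put
$$
\ell_g=(g(X)-Y)^2,\qquad L(g)=\En\ell_g,\qquad \hL(g)=\emp\ell_g,\qquad \|g\|_n^2=\emp g^2 .
$$
The excess loss and the minimax regret of the pair are
$$
\Ex(g)=L(g)-\inf_{f\in\F}L(f),\qquad V_n(\F,\G)=\inf_{\hg\in\G}\ \sup_P\ \En\,\Ex(\hg).
$$
The infimum is over all $\G$-valued estimators, possibly randomized. Excess loss can be negative, and the lower bounds will have to account for this. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line. The usual measurability conditions are assumed.

Let $[f,g]$ denote the segment between $f$ and $g$. Call a pair $(f,g)$ \emph{admissible} if $f\in\F$ and $[f,g]\subseteq\G$. Our estimator is the second component $\hg$ of
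\begin{align}
\label{eq:est}
(\hf,\hg)\in\operatorname*{argmin}_{(f,g)\text{ admissible}}\ \big\{\hL(f)+\hL(g)\big\}.
\end{align}
We assume that the minimum is attained, as it is by compactness in all our applications. The procedure carries out the two steps of the Star estimator jointly and keeps only those segments that fit inside $\G$. Adding the loss of a component to the loss of the mixture is an idea from $Q$-aggregation \citep{DRZ12,LR14}.

Three numbers describe how $\F$ sits in $\G$. Below, a random function takes finitely many values. Its mean is taken pointwise, and a bound on its variance is required at every $x\in\X$.

\begin{definition}
\label{def:par}
\begin{enumerate}
\item The \emph{invisibility number} $\alpha$ is the largest size of a set $A\subseteq\F$ such that $[f,h]\not\subseteq\G$ for all distinct $f,h\in A$.
\item A number $v$ is a \emph{step variance} if for all $f,h\in\F$, possibly after exchanging them, there is a random function $U$ with mean $h$ and variance at most $v$ such that $[f,U]\subseteq\G$ always. The value $v=\infty$ is allowed for every pair, and terms containing it are read as infinite.
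\item A number $w$ is a \emph{rounding variance} if for all $f,h\in\F$ there is an $\F$-valued random function with mean $(f+h)/2$ and variance at most $w$.
\end{enumerate}
\end{definition}

One can always take $w=1$. If $\G$ contains every segment between elements of $\F$, then $\alpha=1$ and one can take $v=0$. For $\F=\G$, the number $\alpha$ is a measure of non-convexity studied in combinatorial geometry \citep{MV99}.

\section{A Geometric Inequality under a Budget}

The geometric inequality of \cite{LRS15} says that the Star estimator beats every $h\in\F$ on the sample by a multiple of the squared distance to $h$. Under a budget this remains true for those $h$ that can be joined to $\hf$ inside $\G$. For the others, the square becomes a fourth power.

\begin{lemma}[Geometric Inequality]
\label{lem:geo}
For $h\in\F$ let $\Gamma(h)=\hL(h)-\hL(\hg)$. For every $h\in\F$,
\begin{align}
\|\hf-\hg\|_n^2&\le\Gamma(\hf)\le2\Gamma(h), \label{eq:geo1}\\
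\|\hf-h\|_n^2&\le 8\Gamma(h)\qquad\text{if }[\hf,h]\subseteq\G, \label{eq:geo2}\\
\|\hf-h\|_n^2&\le16\Gamma(h)+4\min\big\{w,\sqrt{v\Gamma(h)}\big\}. \label{eq:geo3}
\end{align}
\end{lemma}

\begin{proof}
Every pair $(\hf,g)$ with $g\in[\hf,\hg]$ is admissible. Hence $\hg$ is the empirical projection of the responses onto this segment, which gives the first inequality in \eqref{eq:geo1}. The second follows by comparing $(\hf,\hg)$ with $(h,h)$.

Let $D=\|\hf-h\|_n^2$, which we may take to be positive, and suppose that $v<\infty$. Let $(f_0,f_1)$ be the ordering of $\hf$ and $h$ for which there is a random function $U$ with mean $f_1$, variance at most $v$, and $[f_0,U]\subseteq\G$. For $\lambda\in[0,1]$, the pair $(f_0,(1-\lambda)f_0+\lambda U)$ is admissible, and
$$
\En_U\hL\big((1-\lambda)f_0+\lambda U\big)\le(1-\lambda)\hL(f_0)+\lambda\hL(f_1)-\lambda(1-\lambda)D+\lambda^2v .
$$
This is the computation behind greedy approximation \citep{Jon92,Bar93}. By optimality in \eqref{eq:est},
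$$
\lambda D-\lambda^2(D+v)\le(2-\lambda)\Gamma(f_0)+\lambda\Gamma(f_1)-\Gamma(\hf).
$$
Since $0\le\Gamma(\hf)\le2\Gamma(h)$, the right side is at most $2\Gamma(h)$ for either ordering. Taking $\lambda=D/(2(D+v))$ gives
$$
D^2\le8\Gamma(h)(D+v),
$$
and so $D\le\max\{16\Gamma(h),4\sqrt{v\Gamma(h)}\}$. If $[\hf,h]\subseteq\G$, the same argument applies with $U=h$ and $v=0$, and yields \eqref{eq:geo2}.

Finally, let $U$ be $\F$-valued with mean $(\hf+h)/2$ and variance at most $w$. Comparing with the pair $(U,U)$,
$$
\hL(\hf)+\hL(\hg)\le2\En_U\hL(U)\le\hL(\hf)+\hL(h)-D/2+2w .
$$
Thus $D\le2\Gamma(h)+4w$, which completes the proof of \eqref{eq:geo3}.
\end{proof}

The strong inequality \eqref{eq:geo2} need not apply to the best element of $\F$. The next lemma provides a short list of functions such that it always applies to one of them. The list depends on $P$ but not on the sample, and it is used only in the analysis.

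\begin{lemma}
\label{lem:anchor}
Suppose that $\alpha<\infty$. There are $f_1,\ldots,f_J\in\F$ with $J\le\alpha$ and $\Ex(f_1)\le1/n$ such that, for every $f\in\F$, some $j$ satisfies
$$
[f,f_j]\subseteq\G\qquad\text{and}\qquad L(f_j)\le L(f)+1/n .
$$
\end{lemma}

\begin{proof}
Start with $R_1=\F$. While $R_j$ is nonempty, pick $f_j\in R_j$ with $L(f_j)\le\inf_{R_j}L+1/n$, and set $R_{j+1}=\{f\in R_j:[f,f_j]\not\subseteq\G\}$. No two of the chosen functions span a segment inside $\G$, so the process ends after at most $\alpha$ steps. For a given $f$, take the step at which $f$ is removed.
\end{proof}

\section{Symmetrization}

We measure the size of $\G$ by the worst-case offset Rademacher complexity of \cite{LRS15}, centered at elements of $\F$. With independent Rademacher variables $\epsilon_i$ and $c_0=1/6000$, let
$$
\Rad_n=\sup_{h\in\F}\ \sup_{x_1,\ldots,x_n}\En_\epsilon\sup_{g\in\G}\frac1n\sum_{i=1}^n\Big\{\epsilon_i(g-h)(x_i)-c_0(g-h)(x_i)^2\Big\}.
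$$
A union bound over the list in Lemma~\ref{lem:anchor} requires exponential tails. Such tails for offset processes were obtained in \cite{KRV22}. The version we need has a short proof, which is given in the appendix.

\begin{lemma}
\label{lem:sym}
Let $\gamma=1/300$, $h\in\F$ and $x>0$. With probability at least $1-e^{-x}$, every $g\in\G$ satisfies
$$
(\En-\emp)(\ell_g-\ell_h)\le\gamma\|g-h\|_n^2+10\,\Rad_n+Cx/n .
$$
\end{lemma}

\begin{theorem}
\label{thm:general}
Let $\F\subseteq\G$ have invisibility number $\alpha<\infty$, step variance $v$ and rounding variance $w$. For $\delta\in(0,1)$, put $\beta^2=\log(3\alpha/\delta)/n$. For every $P$, with probability at least $1-\delta$, the estimator \eqref{eq:est} satisfies
$$
\Ex(\hg)\le C\Big(\Rad_n+\beta^2+\min\big\{w^{1/2}\beta,\ v^{1/3}\beta^{4/3}\big\}\Big).
$$
The same bound holds for $\En\,\Ex(\hg)$ with $\beta^2=\log(3\alpha)/n$.
\end{theorem}

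If $\G$ contains all segments of $\F$, the last term vanishes and we are left with an offset bound like that for the Star estimator. In general, the entropy of the classes enters only through $\Rad_n$. The slow term is driven by $\log\alpha$, which can be much smaller than the entropy. The proof, given in the appendix, passes from $\hg$ to the member of the list attached to $\hf$ at the fast rate. It pays the slow rate only to compare members of the list.

\section{Sparse Aggregation: The Optimal Rate for Every Budget}

Let $h_1,\ldots,h_M$ take values in $[-1,1]$, and let $\F_k$ be the set of convex combinations of at most $k$ of them. Every such problem embeds in the one for the \emph{coordinate dictionary}, where $\X=[-1,1]^M$ and $h_j(x)=x_j$. For $m\ge k$, write
$$
s=m-k,\qquad r=(2k-m)_+,\qquad \Lambda=\log(eM/k).
$$
Thus $s$ counts the spare terms, and $r$ counts the terms missing from the budget of the Star estimator.

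\begin{theorem}
\label{thm:main}
Let $m\ge k\ge1$ and $M\ge2k$, and let $\psi$ be as in \eqref{eq:psi}, with $1/0=\infty$. For every dictionary and every $n$,
$$
V_n(\F_k,\F_m)\le C\psi .
$$
There is an absolute constant $C_0$ such that, if $n\ge k^2\Lambda$ and $M\ge k\,(2k/\max\{r,1\})^{C_0}$, then the coordinate dictionary satisfies
$$
V_n(\F_k,\F_m)\ge c\,\psi .
$$
\end{theorem}

The condition on $n$ says that the sparse rate $k\Lambda/n$ is at most $\sqrt{\Lambda/n}$. The condition on $M$ reduces to $M\ge Ck$ when $m\le1.9k$. We prove the upper bound here and discuss the lower bound in Section~\ref{sec:lower}.

\begin{lemma}
\label{lem:par}
Let $k\le m\le2k\le M$. The pair $(\F_k,\F_m)$ has $\log\alpha\le r\Lambda$, step variance $4r/(sk)$, rounding variance $1/k$, and $\Rad_n\le Ck\Lambda/n$.
\end{lemma}

\begin{proof}
Assign to each $f\in\F_k$ a set of exactly $k$ indices that supports it. If two of these sets share $r$ indices, their union has at most $m$ elements, and the segment lies in $\F_m$. So $\alpha=1$ when $r=0$. When $r\ge1$, the sets assigned to a family as in Definition~\ref{def:par} have no $r$-element subset in common, two at a time. Therefore
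$$
\alpha\le\binom Mr\Big/\binom kr\le(eM/k)^r .
$$

For the step variance, let $s\ge1$ and $h\in\F_k$. We thin out $h$ by pivotal sampling \citep{DT98}. While $i>s$ terms have positive weight, take the two smallest weights $a$ and $b$, so that $a+b\le2/i$. Give the weight $a+b$ to one of these two terms, with probabilities proportional to $a$ and $b$, and delete the other. At each $x$ this is a martingale step of conditional variance at most $4ab\le4/i^2$. The result $U\in\F_s$ has mean $h$ and variance at most $\sum_{i=s+1}^k4/i^2\le4(1/s-1/k)=4r/(sk)$. Also $[f,U]\subseteq\F_m$ for every $f\in\F_k$.

For the rounding variance, average $k$ terms drawn independently according to the weights of $(f+h)/2$.

On $n$ given points, $\F_m-h$ lies in a union of $\binom Mm$ subspaces of $\reals^n$ of dimension at most $m+1$. On a subspace with orthogonal projection $\mathsf P$, the supremum of $\langle\epsilon,t\rangle-c_0\|t\|_2^2$ is $\|\mathsf P\epsilon\|_2^2/(4c_0)$. For a standard Gaussian vector $\zeta$,
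$$
\En e^{\|\mathsf P\epsilon\|_2^2/4}=\En e^{\langle\mathsf P\zeta,\epsilon\rangle/\sqrt2}\le\En e^{\|\mathsf P\zeta\|_2^2/4}\le2^{(m+1)/2}.
$$
The expected maximum of $\|\mathsf P\epsilon\|_2^2$ over the subspaces is thus at most $4\log\binom Mm+2(m+1)\le Ck\Lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of the upper bound in Theorem~\ref{thm:main}}]
If $m\ge2k$, apply Theorem~\ref{thm:general} with $\G=\F_{2k}$ and $v=0$. If $m<2k$, Theorem~\ref{thm:general} and Lemma~\ref{lem:par} give
$$
\En\,\Ex(\hg)\le C\frac{k\Lambda}n+C\min\left\{\sqrt{\frac{r\Lambda}{kn}},\ \frac rk\,s^{-1/3}\Big(\frac{k\Lambda}{n}\Big)^{2/3}\right\}.
$$
This is at most $C\psi$ if $r\ge k/2$. It is also at most $C\psi$ if $n<k^2\Lambda$, because then $\sqrt{\Lambda/n}\le k\Lambda/n$. In the remaining case $s\ge k/2$ and $s^{-1/3}(k\Lambda/n)^{2/3}\le2\sqrt{\Lambda/n}$, so the second entry of the minimum is at most $2\psi$.
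\end{proof}

\section{Examples}

We first allow arbitrary constraints on the support. Let $\K\subseteq\K'$ be families of subsets of $\{1,\ldots,M\}$ that are closed under taking subsets, and suppose that $\K$ contains at least two singletons. Let $\F_\K$ be the set of convex combinations of the coordinate dictionary whose support belongs to $\K$. Consider two conditions, the first of which implies the second.
\begin{itemize}
\item[(U)] $S\cup T\in\K'$ for all $S,T\in\K$.
\item[(E)] For all $S,T\in\K$, either $S\cup\{b\}\in\K'$ for every $b\in T$, or $T\cup\{a\}\in\K'$ for every $a\in S$.
\end{itemize}

\begin{theorem}[Trichotomy]
\label{thm:tri}
As $n\to\infty$, with constants depending on $\K$ and $\K'$,
$$
V_n(\F_\K,\F_{\K'})\asymp
\begin{cases}
n^{-1}&\text{if \textup{(U)} holds},\\
n^{-2/3}&\text{if \textup{(E)} holds and \textup{(U)} fails},\\
n^{-1/2}&\text{if \textup{(E)} fails}.
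\end{cases}
$$
The estimator \eqref{eq:est} attains the rate in each case.
\end{theorem}

The upper bounds follow directly from Theorem~\ref{thm:general}. We have $\alpha\le|\K|$, and $\Rad_n\le CM/n$ because all the functions lie in a space of dimension $M$. Under (U) we may take $v=0$. Under (E) we may take $v=1$, by letting $U$ be a single term of $h$ drawn according to its weight. In every case we may take $w=1$. The lower bounds are proved in the appendix.

Our second example has a fixed, infinite dictionary. On $\X=[-1,1]^d$, consider the ReLU networks of width $k$ and path norm at most one,
$$
\cN_k=\Big\{x\mapsto\sum_{i=1}^ka_i\langle u_i,x\rangle_+\ :\ \sum_{i=1}^k|a_i|\,\|u_i\|_1\le1\Big\}.
$$

\begin{theorem}
\label{thm:relu}
For all $m\ge k\ge1$, we have $V_n(\cN_k,\cN_m)\le C\psi$, where $\psi$ is given by \eqref{eq:psi} with $\Lambda=d\log(3n)$. If $d\ge2k$, there is $c_k>0$ such that, for all large $n$,
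$$
V_n(\cN_k,\cN_m)\ge c_k\cdot
\begin{cases}
n^{-1/2}&\text{if }m=k,\\
n^{-2/3}&\text{if }k<m<2k,\\
n^{-1}&\text{if }m\ge2k.
\end{cases}
$$
\end{theorem}

For the upper bound, note that $\cN_k$ consists of the convex combinations of $k$ functions $\pm\langle u,\cdot\rangle_+$ with $\|u\|_1\le1$. Restrict $u$ to a $(1/n)$-net of this ball with at most $(3n)^d$ points. This raises the best loss by at most $4/n$. Now apply Theorem~\ref{thm:main}, repeating dictionary elements if there are fewer than $2k$. The lower bounds are proved in the appendix. The extra difficulty there is that the estimator may use neurons other than those we plant.

\section{Lower Bounds on Minimax Regret}
\label{sec:lower}

The exponents can be found with two hypotheses. The following form of Le Cam's method allows for negative excess loss.

\begin{lemma}
\label{lem:two}
Let $x_1,\ldots,x_J\in\X$ and $y^0,y^1\in[-\frac12,\frac12]^J$, with $\|y^0-y^1\|_\infty\le1/(2\sqrt n)$. Put $Q_\omega(g)=\sum_{j}(g(x_j)-y^\omega_j)^2$. Suppose that there are $f^0,f^1\in\F$, numbers $A,B\ge0$ and a map $\tau:\G\to\{0,1\}$ such that
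$$
Q_\omega(g)-Q_\omega(f^\omega)\ge A\cdot\mathbf 1\{\tau(g)\ne\omega\}-B\qquad\text{for all }g\in\G,\ \omega\in\{0,1\}.
$$
Then $V_n(\F,\G)\ge(A/4-B)/J$.
\end{lemma}

\begin{proof}
Under $P_\omega$, draw $j$ uniformly, set $X=x_j$, and let $Y=\pm1$ have mean $y_j^\omega$. Then $L=Q_\omega/J$ up to an additive constant. The Kullback--Leibler divergence between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ is at most $\frac43n\|y^0-y^1\|_\infty^2\le\frac13$. By Pinsker's inequality, the test $\tau(\hg)$ errs with probability at least $1/4$ under one of the two.
\end{proof}

For linear predictors this gives a converse to the use of segments. A single segment that $\G$ misses transversally rules out every rate better than $n^{-2/3}$.

\begin{theorem}
\label{thm:chord}
Let $\X\subseteq\reals^p$ contain a neighborhood of the origin, and let $\F\subseteq\G$ consist of linear functions, identified with vectors. Suppose that there are distinct $\theta^0,\theta^1\in\F$ and $\kappa>0$ such that
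$$
\|\theta-(1-t)\theta^0-t\theta^1\|_2\ge\kappa\min\{t,1-t\}\qquad\text{for all }\theta\in\G,\ t\in[0,1].
$$
Then $\liminf_{n\to\infty}n^{2/3}V_n(\F,\G)>0$.
\end{theorem}

\begin{remark}
Take $d\times d$ inputs of operator norm at most one, with $d\ge2k$. Let $\F$ and $\G$ be the matrices of nuclear norm at most one and of rank at most $k$ and $m$, where $k<m<2k$. Let $k\theta^0$ and $k\theta^1$ be projections onto orthogonal subspaces of dimension $k$. By the Eckart--Young theorem, Theorem~\ref{thm:chord} applies with $\kappa=1/k$. Theorem~\ref{thm:main}, applied to a net of rank-one matrices, shows that $2/3$ is the exact exponent here too.
\end{remark}

Two hypotheses cannot give the dependence on $k$, $m$ and $M$ in Theorem~\ref{thm:main}. For that we need $e^{cr\Lambda}$ nearly tied $k$-term functions on which no $m$-term function improves by much. It is not enough to choose supports with small intersections. There are far more of these functions than coordinates, and their linear relations can create new sparse combinations.

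We take the supports to be the words of an expander code \citep{Tan81,SS96}. The loss penalizes weights that are not locally consistent, in the sense of linear programming decoding \citep{FWK05}. By expansion, weights that mix two words anywhere must mix on a constant fraction of the graph. A second layer, modeled on the distance amplification of \cite{ABNNR92}, raises the number of extra terms needed to more than $k-r$. The appendix proves a quantitative form of this statement, in which the step variance $r/(sk)$ of Lemma~\ref{lem:par} reappears.

\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sym}}]
We use two published facts about a Rademacher vector $\epsilon$. The first is Maurey's convex property $(\tau)$ \citep{Mau91}, combined with Jensen's inequality: for every convex $\varphi:\reals^n\to\reals$,
\begin{align}
\label{eq:maurey}
\En\exp\Big(\inf_y\big\{\varphi(y)+\|\epsilon-y\|_2^2/16\big\}\Big)\le\exp\big(\En\varphi(\epsilon)\big).
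\end{align}
The second is contraction in the presence of an offset \citep{MZ03}: if $T\subseteq\reals^n$, the functions $\phi_i$ are $K$-Lipschitz, and $A:T\to\reals$ is arbitrary, then
$$
\En\sup_{t\in T}\Big\{A(t)+\sum_i\epsilon_i\phi_i(t_i)\Big\}\le\En\sup_{t\in T}\Big\{A(t)+K\sum_i\epsilon_it_i\Big\}.
$$

Put $d_g=g-h$ and $\phi_g=\ell_g-\ell_h+\frac\gamma2d_g^2$. As a function of $g(X)\in[-1,1]$, the quantity $\phi_g$ is $5$-Lipschitz and vanishes at $h(X)$. Let
$$
Z=\sup_{g\in\G}\big\{(\En-\emp)(\ell_g-\ell_h)-\gamma\emp d_g^2\big\},\qquad
W=\sup_{g\in\G}\sum_{i=1}^n\Big\{\epsilon_i\phi_g(X_i,Y_i)-\frac\gamma2d_g(X_i)^2\Big\}.
$$
If $\emp'$ is the average over an independent copy of the sample, then
$$
(\emp'-\emp)(\ell_g-\ell_h)-\gamma\emp d_g^2=(\emp'-\emp)\phi_g-\frac\gamma2(\emp+\emp')d_g^2 .
$$
The last term is invariant under swapping observations between the samples. So Jensen's inequality, random swaps and the Cauchy--Schwarz inequality give $\En e^{\lambda nZ}\le\En e^{2\lambda W}$ for $\lambda>0$.

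Fix the sample, and view $\phi_g$ and $d_g$ as vectors in $\reals^n$. Take $\lambda=\gamma/800$ and $\varphi(y)=2\lambda\sup_g\{\langle y,\phi_g\rangle-\frac\gamma4\|d_g\|_2^2\}$. We have
$$
\inf_y\big\{2\lambda\langle y,\phi_g\rangle+\|\epsilon-y\|_2^2/16\big\}=2\lambda\langle\epsilon,\phi_g\rangle-16\lambda^2\|\phi_g\|_2^2\ge2\lambda\langle\epsilon,\phi_g\rangle-\frac{\lambda\gamma}2\|d_g\|_2^2 .
$$
Hence the infimum in \eqref{eq:maurey} is at least $2\lambda W$. By contraction, $\En\varphi(\epsilon)\le10\lambda n\Rad_n$, because $\gamma/20=c_0$. Thus $\En e^{\lambda nZ}\le e^{10\lambda n\Rad_n}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Let $f_1,\ldots,f_J$ be as in Lemma~\ref{lem:anchor}. For a fixed $h\in\F$ we have $|\ell_h-\ell_{f_1}|\le4|h-f_1|$. By Bernstein's inequality, each of the bounds
$$
(\En-\emp)(\ell_h-\ell_{f_1})\le C\beta\sqrt{\En(h-f_1)^2}+C\beta^2,\qquad \En(h-f_1)^2\le2\|h-f_1\|_n^2+C\beta^2
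$$
fails with probability at most $e^{-n\beta^2}=\delta/(3\alpha)$. Combine these with Lemma~\ref{lem:sym}, and note that $1/n\le\beta^2$. For some $\rho=C(\Rad_n+\beta^2)$, with probability at least $1-\delta$, all $h\in\{f_1,\ldots,f_J\}$ and all $g\in\G$ satisfy
\begin{align}
(\En-\emp)(\ell_g-\ell_h)&\le\gamma\|g-h\|_n^2+\rho-1/n, \label{eq:ev1}\\
(\En-\emp)(\ell_h-\ell_{f_1})&\le C\beta\|h-f_1\|_n+\rho. \label{eq:ev2}
\end{align}

Work on this event. Let $h$ be the member of the list with $[\hf,h]\subseteq\G$ and $L(h)\le L(\hf)+1/n$. Put $\Gamma=\Gamma(f_1)\ge0$ and $D=\|\hf-h\|_n^2$. Applying \eqref{eq:ev1} to $\hf$ gives $\hL(h)-\hL(\hf)\le\gamma D+\rho$. By \eqref{eq:geo2} and \eqref{eq:geo1},
$$
D\le8\Gamma(h)\le8\big(\Gamma(\hf)+\gamma D+\rho\big)\le16\Gamma+8\gamma D+8\rho .
$$
It follows that $D\le32(\Gamma+\rho)$ and $\|\hg-h\|_n^2\le2D+4\Gamma\le68(\Gamma+\rho)$. Now apply \eqref{eq:ev1} to $\hg$, and then \eqref{eq:ev2}:
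\begin{align*}
\Ex(\hg)&\le\frac1n-\Gamma+(\En-\emp)(\ell_{\hg}-\ell_h)+(\En-\emp)(\ell_h-\ell_{f_1})\\
&\le-\Gamma+\frac{\Gamma+\rho}4+2\rho+C\beta\big(\sqrt D+\|\hf-f_1\|_n\big).
\end{align*}
By \eqref{eq:geo3}, $\|\hf-f_1\|_n\le4\sqrt\Gamma+2\min\{w^{1/2},(v\Gamma)^{1/4}\}$. The terms of the form $C\beta\sqrt{\Gamma+\rho}$ total at most $(\Gamma+\rho)/4+C\beta^2$, so
$$
\Ex(\hg)\le C\rho+C\beta\min\{w^{1/2},(v\Gamma)^{1/4}\}-\Gamma/2 .
$$
By Young's inequality, $C\beta(v\Gamma)^{1/4}\le\Gamma/2+C'v^{1/3}\beta^{4/3}$. This proves the deviation bound. Integrating it over $\delta$ gives the bound in expectation.
\end{proof}

In the next three proofs, $\beta=1/(4\sqrt n)$. For linear classes we specify $Q_\omega$ as a sum of squares of affine functions of $\theta$, with coefficients bounded uniformly in $n$. After multiplying these functions by a fixed small constant, the inputs lie in $\X$ and the labels lie in $[-\frac12,\frac12]$. Lemma~\ref{lem:two} then gives a lower bound equal to a fixed multiple of $A/4-B$.

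\begin{proof}[\textbf{Proof of Theorem~\ref{thm:chord}}]
Write $\theta=\theta^0+t(\theta^1-\theta^0)+z$ with $z\perp\theta^1-\theta^0$. Both $t$ and $z$ are affine in $\theta$. For $2\beta\le\Delta\le1$, let
$$
Q_\omega(\theta)=\|z\|_2^2+\big(\Delta(t-\tfrac12)+(-1)^\omega\beta\big)^2 ,
$$
so that $Q_\omega(\theta^{1-\omega})-Q_\omega(\theta^\omega)=2\beta\Delta$. Let $\tau=\tau(\theta)$ be a nearest point of $\{0,1\}$ to $t$. As a function of $t$, the second term has its minimum in $[0,1]$ and is $2\Delta^2$-Lipschitz there. So $Q_\omega(\theta)\ge Q_\omega(\theta^\tau)$ if $t\notin[0,1]$. If $t\in[0,1]$ and $\theta\in\G$, then $|t-\tau|\le\|z\|_2/\kappa$, and
$$
Q_\omega(\theta)-Q_\omega(\theta^\tau)\ge\|z\|_2^2-2\Delta^2\|z\|_2/\kappa\ge-\Delta^4/\kappa^2 .
$$
Lemma~\ref{lem:two} applies with $A=2\beta\Delta$ and $B=\Delta^4/\kappa^2$. For large $n$ we may take $\Delta^3=\kappa^2\beta/4$. Then $A/4-B=\beta\Delta/4$, which is of order $n^{-2/3}$.
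\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem~\ref{thm:tri}}]
If $\{a\}$ and $\{b\}$ are distinct members of $\K$, use the single input $\beta(\be_a-\be_b)$, the labels $\pm\beta$, and the sign of the prediction as the test. Lemma~\ref{lem:two} gives $V_n\ge\beta^2/4$.

Suppose that (U) or (E) fails for $S,T\in\K$. Let $\theta^0$ and $\theta^1$ be the uniform weights on $S$ and on $T$. If $S\cup T\notin\K'$, every $\theta\in\F_{\K'}$ vanishes at some index in $S\cup T$. At that index, $(1-t)\theta^0+t\theta^1$ is at least $\min\{t,1-t\}/M$. So Theorem~\ref{thm:chord} applies.

If (E) fails, there are $a\in S$ and $b\in T$ such that neither $T\cup\{a\}$ nor $S\cup\{b\}$ is in $\K'$. In particular $a\notin T$ and $b\notin S$. Put $p=|S|\theta_a$ and $q=|T|\theta_b$, and let $t,z$ be as in the previous proof. On the line $z=0$ we have $(p,q)=(1-t,t)$. Hence this line meets the simplex only in $[\theta^0,\theta^1]$, where every support contains $S$ or $T$. The points of the simplex whose support contains neither $S$ nor $T$ form a compact set that misses the line. So $K\|z\|_2^2\ge4$ on that set, for some constant $K$. The set contains every $\theta\in\F_{\K'}$ with $pq>0$. Define
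$$
Q_0=(p-1-\beta)^2+(q-1)^2+K\|z\|_2^2,\qquad Q_1=(p-1)^2+(q-1-\beta)^2+K\|z\|_2^2 .
$$
Let $\tau=0$ if $p>0=q$, and $\tau=1$ otherwise. On $\F_{\K'}$ we have $Q_\omega\ge1$ always, and $Q_\omega\ge(1+\beta)^2$ when $\tau\ne\omega$. Since $Q_\omega(\theta^\omega)=1+\beta^2$, Lemma~\ref{lem:two} applies with $A=2\beta$ and $B=\beta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Theorem~\ref{thm:relu}}]
In this proof constants may depend on $k$. By using only the first $2k$ input coordinates, we may assume that $d=2k$. The single input $\beta\be_1$ with labels $\pm\beta$ gives the bound $c/n$ for every $m$.

For $\theta$ in the simplex of $\reals^d$, let $g_\theta(x)=\sum_a\theta_a(x_a)_+$. Let
$$
\cP=\{\be_a-\be_b:a\ne b\}\cup\{\be_1,\ldots,\be_d\},\qquad \rho(g)=d-\sum_{p\in\cP}g(p).
$$
Then $\rho(g_\theta)=0$ and $\sum_{p}g_\theta(p)^2=d\|\theta\|_2^2$. We claim that for each $g\in\cN_m$ there is a $\theta$ in the simplex, with at most $m$ nonzero entries, such that
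\begin{align}
\label{eq:round}
\|g-g_\theta\|_\infty\le2\rho(g).
\end{align}
Since $\rho$ is affine, it suffices to treat $g=\pm\langle u,\cdot\rangle_+$ with $\|u\|_1\le1$. Take $\theta=\be_a$, where $u_a$ is the largest entry of $u$. For the negative sign, $\rho(g)\ge d$ and \eqref{eq:round} is trivial. For the positive sign, note that $|u_a-u_b|+(u_b)_+\le|u_a|+|u_b|$ for all $b\neq a$. Therefore
$$
\sum_{p\in\cP}g(p)=\sum_{b<b'}|u_b-u_{b'}|+\sum_b(u_b)_+\le d-1+(u_a)_+ .
$$
This gives $\|u-\be_a\|_1\le2(1-(u_a)_+)\le2\rho(g)$, which proves the claim.

Let $\theta^0$ and $\theta^1$ be uniform on the first and on the last $k$ coordinates, and let $f^\omega=g_{\theta^\omega}\in\cN_k$. Fix $\Delta\in[\beta,1]$. Use the inputs $\Delta p$ for $p\in\cP$, with label $\frac14$, except that $\Delta\be_1$ has label $\frac14+(-1)^\omega\beta$. By homogeneity, and up to a term not depending on $g$, these inputs contribute
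$$
\frac\Delta2\rho(g)+H_\omega(g),\qquad\text{where}\quad H_\omega(g)=\Delta^2\sum_{p\in\cP}g(p)^2-2(-1)^\omega\beta\Delta\,g(\be_1),
$$
to $Q_\omega(g)$. The functional $H_\omega$ is $C\Delta^2$-Lipschitz in the supremum norm, and $H_\omega(f^{1-\omega})-H_\omega(f^\omega)=2\beta\Delta/k$.

Suppose that $m=k$. Use no other inputs, and take $\Delta$ to be a small constant. By \eqref{eq:round}, $\frac\Delta2\rho(g)+H_\omega(g)\ge H_\omega(g_\theta)$. If $\theta_1=0$, set $\tau=1$. Then $\|\theta\|_2^2\ge1/k$, so $H_\omega(g_\theta)\ge H_\omega(f^1)$. If $\theta_1>0$, set $\tau=0$. Then $\|\theta\|_2^2\ge1/k+(\theta_1-1/k)^2$, so $H_\omega(g_\theta)\ge H_\omega(f^0)-\beta^2$. Lemma~\ref{lem:two}, with $A=2\beta\Delta/k$ and $B=\beta^2$, gives the rate $n^{-1/2}$.

Suppose that $k<m<2k$. Add the inputs $z_{ab}=(\mathbf 1+\be_a-\be_b)/4$ with label $\frac14$, for all $a\ne b$ in the same half of the coordinates. Since $g_\theta(z_{ab})-\frac14=(\theta_a-\theta_b)/4$, both $f^0$ and $f^1$ fit these labels exactly. For $g\in\cN_m$, let $\zeta=\max|g(z_{ab})-\frac14|$, and take $\theta$ as in \eqref{eq:round}. Entries of $\theta$ in the same half differ by at most $4\zeta+8\rho(g)$. Because $m<2k$, one half contains a zero entry. Choose $\tau$ so that $\theta^\tau$ is supported on the other half. Then $\|g-f^\tau\|_\infty\le C(\zeta+\rho(g))$, and for small $\Delta$,
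$$
Q_\omega(g)-Q_\omega(f^\tau)\ge\frac\Delta2\rho(g)+\zeta^2-C\Delta^2\big(\zeta+\rho(g)\big)\ge-C\Delta^4 .
$$
Lemma~\ref{lem:two}, with $A=2\beta\Delta/k$, $B=C\Delta^4$ and $\Delta=c\beta^{1/3}$, gives the rate $n^{-2/3}$.
\end{proof}

It remains to prove the lower bound in Theorem~\ref{thm:main}. We use the coordinate dictionary and identify functions with weight vectors $\theta$ in the simplex. A construction with fewer than $M$ coordinates is extended by repeating one of them. The following supporting lemma turns quadratic forms into regression problems.

\begin{lemma}
\label{lem:fano}
Let $\cA$ be an alphabet of size $Q\ge2^{48}$, and let $\cC\subseteq\cA^N$ have at least $Q^{N/3}$ words. Let $\iota$ be a random index with finitely many values. For each value, let $B_\iota$ be a matrix whose columns have $\ell_1$ norm at most $4$. For $\omega\in\cC$, let $y_{\iota,\omega}$ be vectors with $\|y_{\iota,\omega}\|_1\le4$ and $\|y_{\iota,\omega}\|_2\le\beta$, where $n\beta^2\le\frac13N\log Q$. Then there are distributions $P_\omega$ under which
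$$
L(\theta)=\tfrac1{16}\En_\iota\|B_\iota\theta-y_{\iota,\omega}\|_2^2+\text{a term not depending on }\theta .
$$
Moreover, if $\omega$ is uniform on $\cC$, every estimator $\widehat\omega\in\cA^N$ based on $n$ observations differs from $\omega$ in at least $N/12$ positions on average.
\end{lemma}

\begin{proof}
Draw $\iota$ and a Rademacher vector $\xi$. Set $X=B_\iota^{\mathsf T}\xi/4$, and let $Y=\pm1$ have mean $\langle y_{\iota,\omega},\xi\rangle/4$. Then $\|X\|_\infty\le1$ and $L$ has the stated form. The Kullback--Leibler divergence of $P_\omega$ from the law with a fair sign $Y$ is at most $\beta^2/16$. So the mutual information between $\omega$ and the sample is at most $\frac1{48}N\log Q$.

A fixed word agrees in at least $5N/6$ positions with at most $2^NQ^{N/6}$ words. This is a fraction at most $Q^{-N/12}$ of $\cC$. By Fano's inequality, the probability that $\widehat\omega$ agrees with $\omega$ in that many positions is at most
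$$
\frac{\frac1{48}N\log Q+\log2}{\frac1{12}N\log Q}\le\frac12 . \qedhere
$$
\end{proof}

\begin{proof}[\textbf{Proof of the lower bound in Theorem~\ref{thm:main}}]
It suffices to bound $V_n$ from below by a multiple of each of the two terms of $\psi$.

\medskip\noindent\emph{Step 1: the first term, and the case $m=k$.}
Take $N=k$, $Q=\lfloor M/k\rfloor$ and $\cC=\cA^k$. Index the coordinates by pairs $(u,a)$ with $1\le u\le k$ and $a\in\cA$. Let $\theta^\omega$ be uniform on the $k$ pairs $(u,\omega_u)$. Take $\beta=c\sqrt{k\Lambda/n}$ with $c$ small, so that $n\beta^2\le\frac13k\log Q$ and $\beta\le k^{-1/2}$. For $\beta\le\Delta\le k^{-1/2}$, apply Lemma~\ref{lem:fano} to the single form $k\|\Delta\theta-\beta\theta^\omega\|_2^2$. Expanding the squares,
$$
16\big(L(\theta)-L(\theta^\omega)\big)=\beta\Delta\,k\|\theta-\theta^\omega\|_2^2+\Delta(\Delta-\beta)\big(k\|\theta\|_2^2-1\big).
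$$
The last term is zero if $\Delta=\beta$, and it is nonnegative if $\theta$ has at most $k$ nonzero entries. Let $\widehat\omega_u$ maximize $\theta_{u,a}$ over $a$. Each $u$ with $\widehat\omega_u\ne\omega_u$ contributes at least $1/(2k^2)$ to $\|\theta-\theta^\omega\|_2^2$. In both cases, therefore, the average excess loss is at least $c\beta\Delta$. Taking $\Delta=\beta$ gives $ck\Lambda/n$ for every $m$. Taking $\Delta=k^{-1/2}$ gives $c\sqrt{\Lambda/n}$ for $m=k$.

From now on $r,s\ge1$, so that $r+s=k$. Put $v=r/(sk)\le1$.

\medskip\noindent\emph{Step 2: the code.}
Let $N=1$ if $r\le3$. Otherwise let $N$ be the largest even integer not exceeding $r/2$. Put $N'=k-N$. Then
$$
r/4\le N\le(r+1)/2\le k/2\le N' .
$$
There are $k$ \emph{nodes}: $N$ \emph{hubs}, indexed by $u$, and $N'$ \emph{probes}, indexed by $i$.

Let $d=256$. For every even $N$, Marcus, Spielman and Srivastava \cite{MSS18} provide a bipartite multigraph on $N$ vertices that is a union of $d$ perfect matchings, and all of whose eigenvalues other than the two trivial ones, $\pm d$, have absolute value at most $2\sqrt{d-1}$. Place this graph on the hubs, and write $u^j$ for the partner of $u$ in the $j$-th matching. For $N=1$, set $u^j=u$. In both cases the operator $(\mathsf At)_u=\frac1d\sum_jt_{u^j}$ satisfies
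\begin{align}
\label{eq:expander}
\|\mathsf At\|_2\le\tfrac18\|t\|_2+\sqrt{2/N}\,\|t\|_1 .
\end{align}

Let $q\ge256$ be a power of two, to be chosen in Step 3. Let $\cA\subseteq\mathbb F_q^d$ be a Reed--Solomon code of dimension $3d/4$. It has $Q=q^{3d/4}$ elements, and any two differ in more than $d/4$ coordinates. Define
$$
\cC=\big\{\omega\in\cA^N:\ \omega_u(j)=\omega_{u^j}(j)\text{ for all }u\text{ and }j\big\}.
$$
There are at most $dN/2$ distinct linear constraints, so $|\cC|\ge q^{dN/4}=Q^{N/3}$.

\medskip\noindent\emph{Step 3: the probes.}
Each probe has $D$ slots. Slot $l$ of probe $i$ reads a hub $u(i,l)$ through a function $\chi_{il}:\cA\to\{\pm1\}$. Put $p_0=1/2304$, $N_1=\lceil r/4\rceil$ and $D=\lceil6p_0^{-1}\log(4eQ^8k/r)\rceil$. We claim that the following two properties can be arranged.
\begin{itemize}
\item[(P1)] For each $l$, each hub is read in slot $l$ by at most $\lceil N'/N\rceil$ probes.
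\item[(P2)] Let $I$ be any set of $N_1$ probes, and let $\omega,\omega'\in\cA^N$ differ in at least $p_0N$ positions. Then $\chi_{il}(\omega_{u(i,l)})\ne\chi_{il}(\omega'_{u(i,l)})$ for at least $p_0N_1D/10$ pairs $(i,l)$ with $i\in I$.
\end{itemize}
Independently for each $l$, draw the hubs $u(\cdot,l)$ without replacement from an urn containing $\lceil N'/N\rceil$ copies of each hub. This ensures (P1). Choose the functions $\chi_{il}$ independently and uniformly. Fix $I,\omega,\omega'$. Let $Z$ be the count in (P2), and let $H$ be the number of pairs $(i,l)$, $i\in I$, that read a hub at which $\omega$ and $\omega'$ differ. Then $\En e^{-Z}=\En((1+e^{-1})/2)^H$. The mean of a convex function of a sample sum is no larger without replacement than with replacement \citep[Theorem 4]{Hoe63}. Applying this to each slot gives $\En e^{-Z}\le e^{-0.3p_0N_1D}$. Hence (P2) fails for this triple with probability at most $e^{-0.2p_0N_1D}$. The number of triples is at most $\binom{N'}{N_1}Q^{2N}\le(4eQ^8k/r)^{N_1}$, and a union bound proves the claim.

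The dictionary has one coordinate $(u,a)$ for each hub $u$ and $a\in\cA$, and one coordinate $(i,\sigma)$ for each probe $i$ and $\sigma\in\{\pm1\}^D$. Their number is at most $k(Qk/r)^{C_1}$ for an absolute constant $C_1$. Take the largest $q$ for which $Q\le(M/k)^{1/(2C_1)}$. If $C_0$ is large enough, such a $q\ge256$ exists, there are at most $M$ coordinates, and $\log Q\ge c\Lambda$.

\medskip\noindent\emph{Step 4: the loss.}
For $\theta$ in the simplex, define nonnegative measures by $\mu_u(a)=2N\theta_{u,a}$ and $\nu_i(\sigma)=2N'\theta_{i,\sigma}$. Write $|\mu_u|$ and $|\nu_i|$ for their total masses. For a measure $\mu$ on $\cA$, write $\mu^j$ for its image under $a\mapsto a(j)$. Let $\Pi=\Pi_1+\Pi_2+\Pi_3+\Pi_4$, where
\begin{align*}
\Pi_1&=\Big(\frac1N\sum_u|\mu_u|-1\Big)^2,&
\Pi_2&=\frac1{N^2}\sum_u(|\mu_u|-1)^2+\frac1{N'^2}\sum_i(|\nu_i|-1)^2,\\
\Pi_3&=\frac1{dN^2}\sum_{j,u}\|\mu_u^j-\mu_{u^j}^j\|_2^2,&
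\Pi_4&=\frac1{DN'^2}\sum_{l,i}\Big(\sum_\sigma\nu_i(\sigma)\sigma_l-\sum_a\mu_{u(i,l)}(a)\chi_{il}(a)\Big)^2 .
\end{align*}
For $\omega\in\cC$, define $\theta^\omega$ by letting $\mu_u$ be the unit mass at $\omega_u$ and $\nu_i$ the unit mass at $(\chi_{il}(\omega_{u(i,l)}))_{l\le D}$. This vector lies in the simplex, has exactly $k$ nonzero entries, and satisfies $\Pi=0$.

Choose $\beta=c_1\sqrt{r\Lambda/n}$, with $c_1\le1$ so small that $n\beta^2\le\frac13N\log Q$. Since $n\ge k^2\Lambda$, we have $\beta\le\sqrt r/k$. For a small constant $c_2\le1$, fixed in Step 6, let
$$
\Delta=c_2\min\big\{\sqrt r/k,\ (\beta v)^{1/3}\big\},\qquad
\Sigma_\omega(\theta)=\frac1N\sum_u\|\Delta\mu_u-\beta\delta_{\omega_u}\|_2^2 .
$$

We check that Lemma~\ref{lem:fano} applies. Replace each constant $1$ in $\Pi_1$ and $\Pi_2$ by the sum of all entries of $\theta$. Then $\Pi_1$ and $\Pi_2$ have the form $\|B\theta\|_2^2$, while $\Pi_3$ and $\Pi_4$ are averages of such forms over $j$ and $l$. In each form the columns of $B$ have $\ell_1$ norm at most $4$. For the hub columns in $\Pi_4$ this follows from (P1), since $\lceil N'/N\rceil\cdot2N/N'\le4$. The form $\Sigma_\omega$ is $\|B\theta-y_\omega\|_2^2$ with column norms at most $2\Delta\sqrt N\le2$, with $\|y_\omega\|_1=\beta\sqrt N\le1$, and with $\|y_\omega\|_2=\beta$. Choosing among the five parts with equal probability, we obtain distributions $P_\omega$ under which
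\begin{align}
\label{eq:loss}
80\big(L(\theta)-L(\theta^\omega)\big)=\Pi+\Delta^2\Big(\frac1N\sum_u\|\mu_u\|_2^2-1\Big)+2\beta\Delta\Big(1-\frac1N\sum_u\mu_u(\omega_u)\Big).
\end{align}
The middle term is negative when $\theta$ mixes several words. The next step limits what an $m$-term vector can gain in this way.

\medskip\noindent\emph{Step 5: vectors with $m$ terms cannot mix.}
Let $\theta$ have at most $m$ nonzero entries. Put $\pi_u=\mu_u/|\mu_u|$, taking any point mass if $\mu_u=0$. Let $t_u=1-\|\pi_u\|_2^2$ be the probability that two independent draws from $\pi_u$ differ, and let $\bar t=\frac1N\sum_ut_u$. We claim that
\begin{align}
\label{eq:rigid}
\bar t\le C\sqrt{\Pi/v}+C\,\frac{k^2}r\,\Pi .
\end{align}
Call a node \emph{empty} if $\theta$ vanishes on all its coordinates, and \emph{split} if $\theta$ is positive on at least two of them. Let $E$ be the number of empty nodes. The term $\Pi_2$ shows that $E\le k^2\Pi$. Since $\theta$ has at most $k+s$ nonzero entries, at most $s+E$ nodes are split. If $E\ge r/4$, then \eqref{eq:rigid} follows from $\bar t\le1$. So assume that $E<r/4$. It is enough to show that
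\begin{align}
\label{eq:rigid2}
\bar t\le C\sqrt{(s+E)k\Pi/r},
\end{align}
because $sk/r=1/v$ and $\sqrt{Ek\Pi/r}\le\sqrt{k^3/r}\,\Pi\le k^2\Pi/r$.

The distance of $\cA$ gives $t_u\le\frac4d\sum_j(1-\|\pi_u^j\|_2^2)$. For $u'=u^j$ we have $1-\|\pi_{u'}^j\|_2^2\le t_{u'}$, and hence
$$
1-\|\pi_u^j\|_2^2\le t_{u'}+2\|\pi_u^j-\pi_{u'}^j\|_2
\le t_{u'}+2\Big(\|\mu_u^j-\mu_{u'}^j\|_2+\big||\mu_u|-1\big|+\big||\mu_{u'}|-1\big|\Big).
$$
Average over $j$ and take the Euclidean norm over $u$. This gives $\|t\|_2\le4\|\mathsf At\|_2+24N\sqrt\Pi$. By \eqref{eq:expander},
$$
\|t\|_2\le12\sqrt N\,\bar t+48N\sqrt\Pi .
$$

Suppose first that $\|t\|_2\ge24\sqrt N\,\bar t$. Then $\|t\|_2\le96N\sqrt\Pi$. The vector $t$ is supported on split hubs, so $N\bar t\le\sqrt{s+E}\,\|t\|_2$. This proves \eqref{eq:rigid2}, as $k\ge r$.

Suppose now that $\|t\|_2<24\sqrt N\,\bar t$, so that $\bar t>0$. By the Paley--Zygmund inequality, the set $W=\{u:t_u\ge\bar t/2\}$ has at least $p_0N$ elements. All of them are split. This has two consequences. First, $s+E\ge p_0r/4$, and therefore
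\begin{align}
\label{eq:ks}
k=r+s\le C(s+E).
\end{align}
Second, since at least one hub is split, the number of probes that are not split is at least
$$
N'-(s+E-1)=r+1-N-E>r/4 .
$$
Let $I$ consist of $N_1$ such probes. For $i\in I$, we have $\nu_i=|\nu_i|\delta_{\sigma^i}$ for some $\sigma^i\in\{\pm1\}^D$. Let $\eta_{il}$ be the mean of $\chi_{il}$ under $\pi_{u(i,l)}$. We bound the quantity $R=\sum_{i\in I}\sum_l(1-\eta_{il}^2)$ from both sides.

With $u=u(i,l)$,
$$
1-\eta_{il}^2\le2|\sigma^i_l-\eta_{il}|\le2\Big(\big||\nu_i|\sigma^i_l-|\mu_u|\eta_{il}\big|+\big||\nu_i|-1\big|+\big||\mu_u|-1\big|\Big).
$$
Each of the three terms in parentheses has sum of squares, over $i\in I$ and $l$, at most $Dk^2\Pi$. For the first two this is immediate from $\Pi_4$ and $\Pi_2$. For the third it follows from $\Pi_2$ and (P1), since $\lceil N'/N\rceil N^2\le k^2$. By the Cauchy--Schwarz inequality, $R\le6Dk\sqrt{N_1\Pi}$.

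For the other side, draw for each $u\in W$ a pair $(\omega_u,\omega'_u)$ from $\pi_u\otimes\pi_u$ conditioned on $\omega_u\ne\omega'_u$. For $u\notin W$, let $\omega_u=\omega'_u$ be arbitrary. The number $1-\eta_{il}^2$ is twice the probability that $\chi_{il}$ separates two independent draws from $\pi_{u(i,l)}$. Since $2t_u\ge\bar t$ on $W$,
$$
1-\eta_{il}^2\ge\bar t\cdot\mathbb P\big(\chi_{il}(\omega_{u(i,l)})\ne\chi_{il}(\omega'_{u(i,l)})\big).
$$
Property (P2) applies to every realization of this pair of words, so $R\ge\bar t\,p_0N_1D/10$.

The two bounds on $R$ give $\bar t\le Ck\sqrt{\Pi/r}$. Together with \eqref{eq:ks}, this proves \eqref{eq:rigid2}, and hence \eqref{eq:rigid}.

\medskip\noindent\emph{Step 6: conclusion.}
Return to \eqref{eq:loss}, with $\omega\in\cC$ the true word. For real $b$ and $t\in[0,1]$, we have $b^2(1-t)\ge2b-1-2t-(b-1)^2$. Applying this with $b=|\mu_u|$ and $t=t_u$, and then using \eqref{eq:rigid}, $v\le1$ and $N\le k^2/r$,
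$$
1-\frac1N\sum_u\|\mu_u\|_2^2\le2\sqrt\Pi+2\bar t+N\Pi\le C\sqrt{\Pi/v}+C\,\frac{k^2}r\,\Pi .
$$
Since $\Delta^2k^2/r\le c_2^2$, the middle term of \eqref{eq:loss} is at least $-\Pi/2-C\Delta^4/v$ when $c_2$ is small.

Next let $O=\frac1N\sum_u\pi_u(\omega_u)$. Then
$$
\frac1N\sum_u\mu_u(\omega_u)\le O+\sqrt{N\Pi},\qquad 2\beta\Delta\sqrt{N\Pi}\le\frac\Pi2+2N\beta^2\Delta^2 .
$$
We also have $\Delta^3\le c_2^3\beta v$ and $N\beta\Delta\le c_2$. Because $\theta^\omega\in\F_k$, every $\theta\in\F_m$ satisfies
$$
80\,\Ex(\theta)\ge2\beta\Delta(1-O)-C\Delta^4/v-2N\beta^2\Delta^2\ge\beta\Delta\big(2(1-O)-Cc_2^3-2c_2\big).
$$

Let $\theta$ be any $\F_m$-valued estimator, let $\omega$ be uniform on $\cC$, and draw $\widehat\omega_u$ from $\pi_u$ for each $u$. Lemma~\ref{lem:fano} gives $\En(1-O)\ge1/12$. For $c_2$ small enough, the average excess loss is therefore at least
$$
c\beta\Delta\ge c\,\frac rk\min\left\{\sqrt{\frac\Lambda n},\ s^{-1/3}\Big(\frac{k\Lambda}n\Big)^{2/3}\right\},
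$$
which is a constant multiple of the second term of $\psi$.
\end{proof}

\end{document}
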